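# Exact Limits of Forced Trade in Quantum Barter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ikeda and Aoki found that entangled strategies can make an unwilling agent trade. We determine how far this effect can go when a trade needs every party's consent qubit to read 1, the entangler commutes with the classical strategies, and players may apply arbitrary local channels. With their entangler $\exp[i\theta Y^{\otimes12}]$, each party can guarantee a trade with probability exactly $\frac14\sin^22\theta$. Over all entanglers, the optimal guarantee is $1/2$ for one party and $1/3$ for both parties at once. For any number of players, we characterize the coalition guarantees that can occur. With one qubit per player and no other qubits, a coalition's guarantee is $1/\operatorname{Tr}\rho^{-1}$, where $\rho$ is the reduced state of its opponents. Finally, we consider steady states of Kiyotaki–Wright economies with a continuum of agents, any number of goods, and utility large relative to storage costs. If one circuit serves all meetings and its seats are assigned at random, the price of anarchy for consumption is infinite without entanglement and can be lowered to 3, but no further.

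## I. INTRODUCTION

### A. General Remark

Barter is difficult because either party can refuse. An agent who holds what another wants may dislike what is offered in return. Kiyotaki and Wright [2] showed how commodity money can overcome this difficulty, and Aiyagari and Wallace [3] extended their model to many goods.

Ikeda and Aoki [1] placed the decision to trade inside the protocol of Eisert, Wilkens and Lewenstein (EWL) [4]. They observed that Bob can then take his consumption good from Alice although she declines. They also listed moves by which Alice counters Bob and Bob counters Alice, and they asked what happens for other entanglers. We compute what a player can secure against every reply, optimize this guarantee over entanglers, and find its economic meaning.

### B. Forced Trade and Earlier Work

Conclusions about EWL games can change when the strategy set is enlarged [5], so we allow all local channels. For two maximally entangled qubits, it is known that either player can make the four outcomes equally likely [6, 7]. This gives the guarantee $1/4$, the best earlier guarantee for mutual consent that we know. Existence of mixed equilibria at partial entanglement is treated in [8]. Multiplayer games and their coalitions are studied in [9, 10], and wider families of entanglers in [11, 12]. We know of no earlier optimization of the guarantee over entanglers.

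Several of our tools are old. Coalitions formed by unanimous announcement come from von Neumann and Morgenstern [13]. We also use jointly controlled lotteries [14] and Walker's alias decomposition [15]. The strategies in Theorem II.5 are those of a classical diagonal matrix game, and for qubits the same expression appears in probabilistic teleportation [16].

### C. Summary of Our Contribution

Sec. II B treats the twelve-qubit circuit of [1]. Together with Sec. II C, it gives the following optimal guarantees for two players under mutual consent.

| Entanglers | One party | Both parties at once |
|---|---|---|
| $\exp[i\theta Y^{\otimes12}]$, best $\theta$ | $1/4$ | $1/4$ |
| One qubit per player, no other qubits | $1/4$ | $1/4$ |
| Clifford | $1/2$ | $1/4$ |
| All | $1/2$ | $1/3$ |

Sec. II C solves all circuits that have one qubit per player and no other qubits. In these circuits no minority can force a trade, and optimality is tied to absolutely maximally entangled states.

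Our main result is Theorem II.7 in Sec. II D. It characterizes the guarantees of all coalitions under all entanglers that commute with the classical strategies. Sec. II E shows that the two-player guarantees determine the worst-case equilibrium efficiency of barter exactly.

## II. FORCED TRADE IN QUANTUM EXCHANGE

### A. Consensus Circuits

Let $N=\{1,\dots,k\}$ be the players, with $k\ge2$. Each owns a finite register of qubits. One qubit is the player's *ballot* and the others are *spare*. There may also be *idle* qubits, on which no player acts.

An *entangler* is a unitary $\mathcal J$ on all the qubits that commutes with the Pauli operator $Y$ on each qubit. Thus it commutes with the classical strategies, which are products of rotations $e^{itY}$, as required in [1, Eq. (19)]. Equivalently, $\mathcal J$ is diagonal in the *$Y$-basis*, the product basis built from $(|0\rangle\pm i|1\rangle)/\sqrt2$. The state $|0\rangle$ is the uniform superposition of these two vectors, and $Z$ exchanges them.

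All qubits start in $|0\rangle$. The circuit applies $\mathcal J$, then the players' channels $\Lambda$, and then $\mathcal J^\dagger$. The ballots are measured in the computational basis, and the trade takes place if all read 1. If $\Pi$ is the projector onto this event, the probability of trade is

$$
P=\operatorname{Tr}\!\big[E\,\Lambda(\mathcal J|0\rangle\langle0|\mathcal J^\dagger)\big],\qquad E=\mathcal J\Pi\mathcal J^\dagger. \tag{1}
$$

A channel may *reset* qubits, that is, replace them by fresh qubits in a chosen state.

**Definition II.1.** The *power* of a coalition $S\subseteq N$, with opponents $T=N\setminus S$, is

$$
v(S)=\max_{\Lambda_S}\min_{\Lambda_T}P,
$$

where $\Lambda_S$ and $\Lambda_T$ range over all channels on the registers of $S$ and $T$. For two players, Alice and Bob, we write $v_A$ and $v_B$.

The sets of channels are compact and convex and $P$ is bilinear, so a saddle point exists. Classical play gives $v(\emptyset)=0$ and $v(N)=1$. When $\mathcal J=I$, every proper coalition has power 0.

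**Lemma II.2.** *For pairwise disjoint nonempty coalitions $S_1,\dots,S_m$,*

$$
\sum_{x\in\{0,1\}^k}\max\{v(S_j): x_i=1\text{ for all }i\in S_j\}\le1, \tag{2}
$$

*where an empty maximum is 0. In particular, for two players,*

$$
v_A+v_B+\max(v_A,v_B)\le1. \tag{3}
$$

*Proof.* Let each $S_j$ use an optimal channel, and let the remaining players do nothing. Write $p$ for the distribution of the measured ballots.

Suppose $x$ equals 1 on $S_j$. After their channels, the opponents of $S_j$ could apply $Y$ to every ballot with $x_i=0$. These operators commute with $\mathcal J^\dagger$, so they reverse exactly those readings. The probability of trade would become $p(x)$, and hence $p(x)\ge v(S_j)$. Summing over $x$ proves (2). ∎

So no player has power above $1/2$, and two players cannot both have power above $1/3$.

### B. Forced Trade in the Twelve-Qubit Circuit

In [1, Fig. 4], Alice, Bob and Charlie consume goods 1, 2, 3 and produce goods 2, 3, 1, respectively. Each agent has a pair of qubits for each of the two goods that he or she can hold. The pair records acceptance of the other two goods.

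When two agents with different goods meet, each acts on the pair for the good in hand. The qubit for the offered good is the ballot, the other qubit is spare, and the remaining eight qubits are idle. Strategies may depend on the meeting.

There are nine such meetings. In six of them exactly one agent, the *consumer*, is offered his consumption good. Let $F$ be the six qubits that record acceptance of a good which their owner does not consume, and put $Y_F=\prod_{j\in F}Y_j$.

**Theorem II.3.**

*(a) For $\mathcal J=\exp[i\theta Y^{\otimes12}]$, every meeting has $v_A=v_B=\frac14\sin^22\theta$. Either player can fix $P$ at this value by mixing two unitaries that satisfy the condition $\langle00|U|00\rangle=\langle11|U|11\rangle=0$ of [1].*

*(b) For $\mathcal J=\exp[i\theta Y_F]$ with $0\le\theta\le\pi/4$, the consumer has power $\sin^2\theta$ in each of the six meetings. No entangler $e^{iH}$ with $\|H\|\le\theta$ gives either player more.*

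*(c) For any one prescribed meeting, there is an entangler on the twelve qubits with $v_A=v_B=1/3$.*

*Proof.* Call the two players Alice and Bob, with ballots $a$ and $b$. Put $\alpha=\cos\theta$ and $\beta=\sin\theta$.

(a) With $G=Y^{\otimes12}$, we have

$$
\mathcal J|0\rangle=\alpha|0^{12}\rangle+i\beta|1^{12}\rangle,\qquad
E=\alpha^2\Pi+\beta^2G\Pi G+i\alpha\beta[G,\Pi].
$$

Here $G\Pi G$ projects onto both ballots being 0. Let $|\chi\rangle=\alpha|0\rangle+\beta|1\rangle$. Writing Bob's ballot first, choose unitaries with

$$
U_\pm|00\rangle=|\chi\rangle|1\rangle,\qquad U_\pm|11\rangle=\pm|\chi\rangle|0\rangle.
$$

The two images are orthonormal, so such unitaries exist, and they satisfy the stated condition.

Bob chooses the sign uniformly at random. This turns the two branches of $\mathcal J|0\rangle$ into a mixture. In each branch his ballot is $|\chi\rangle$ and his spare qubit is in a computational basis state, whatever Alice does. The commutator contains $Y$ on that spare qubit, so its expectation vanishes.

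If Alice submits ballot 1 with probability $q$, then

$$
P=\alpha^2\cdot q\beta^2+\beta^2\cdot(1-q)\alpha^2=\alpha^2\beta^2 .
$$

By symmetry Alice can fix the same value, which proves (a).

(b) Let Bob be the consumer. Alice's ballot and Bob's spare qubit lie in $F$, and Bob's ballot does not. Therefore

$$
E=|1\rangle\langle1|_b\otimes\big(\alpha^2|1\rangle\langle1|_a+\beta^2|0\rangle\langle0|_a\big)+E',
$$

where $E'$ contains $Y$ on Bob's spare qubit.

Bob applies $Y$ to his ballot, and $I$ or $Z$ with equal probability to his spare qubit. Again the two branches become a mixture and $E'$ has expectation zero. Hence $P=\alpha^2q+\beta^2(1-q)\ge\beta^2$.

For the upper bound, let the opposing player reset her ballot to $|0\rangle$. Every unit vector $\psi$ satisfies $\operatorname{Re}\langle\psi|e^{-iH}|\psi\rangle\ge\cos\theta$. Her ballot therefore still reads 0 after $\mathcal J^\dagger$ with probability at least $\cos^2\theta$.

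(c) Let $x,y\in\{0,1\}$ be the $Y$-basis labels of the spare qubits of Alice and Bob. Regard the $Y$-basis label of the eight idle qubits as a table $e=(e_{00},e_{01},e_{10},e_{11})$ with entries in $\{1,2,3,4\}$. Choose $\tau$ with $\sin^2\tau=2/3$, and let $D(1),\dots,D(4)$ be the four operators $e^{\pm i\tau Y_a}$, $e^{\pm i\tau Y_b}$. Define

$$
\mathcal J=\sum_{x,y,e}|x,y,e\rangle\langle x,y,e|\otimes D(e_{xy}).
$$

This operator is an entangler. Averaging over the signs cancels the cross terms, so

$$
\frac14\sum_{j=1}^4D(j)\Pi D(j)^\dagger
=\frac13\big(|11\rangle\langle11|+|01\rangle\langle01|+|10\rangle\langle10|\big). \tag{4}
$$

Bob applies $Z$ to his spare qubit and resets his ballot to $|1\rangle$. The operator $E$ is diagonal in $y$ and $e$, Bob only permutes the values of $y$, and Alice touches neither. We may therefore treat the initial $y$ and $e$ as independent uniform random variables.

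Given these variables, the state of Alice's register after her channel depends on the table only through $e_{0y}$ and $e_{1y}$. Since Bob has changed $y$ to $1-y$, the final measurement uses only $e_{0,1-y}$ and $e_{1,1-y}$. These two entries are independent of her state.

Averaging over them gives the operator (4), for either value of $x$. With Bob's ballot equal to $|1\rangle$, this operator is $\frac13I$ on Alice's register. Thus $P=1/3$ whatever she does. The construction is symmetric in the two players. ∎

*Remark.* Mutual consent is the rule stated in [1, Sec. II B]. However, the amplitudes displayed in [1, Sec. II E] also count a swap when the consumer's own ballot reads 0. In effect, only the other ballot is read there.

Under that convention, the proof of (b) applies with $Y^{\otimes12}$ in place of $Y_F$. The consumer's power is then exactly $\sin^2\theta$ for $0\le\theta\le\pi/4$. No entangler gives more than $1/2$, because Alice can reverse her ballot with probability $1/2$. In the rest of this article we use mutual consent.

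At $\theta=\pi/4$, the entanglers in (a) and (b) are Clifford operators. The improvement in (c) requires leaving this class.

**Proposition II.4.** *Every two-player Clifford entangler has $v_A+v_B\le1/2$.*

*Proof.* The operators $M_a=\mathcal JZ_a\mathcal J^\dagger$ and $M_b=\mathcal JZ_b\mathcal J^\dagger$ are signed Pauli strings, and $E=\frac14(I-M_a)(I-M_b)$. Their commutation relations with the operators $Y_j$ show that each has $X$ or $Z$ on its own ballot, and $I$ or $Y$ elsewhere.

Suppose $M_b$ is the identity on Alice's register. If Bob does nothing, his ballot reads 0 whatever she does. Thus $v_A=0$, and (3) gives the claim. The same argument applies with the players exchanged.

Otherwise, $M_a$, $M_b$ and $M_aM_b$ are all nontrivial on each of the two registers. Either player then obtains $P=1/4$ by resetting his or her register to the maximally mixed state. ∎

### C. One Qubit per Player and the Emergence of Majority Rule

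The two-person circuit [1, Fig. 3] and the multiplayer games of [9] have no spare or idle qubits. In this setting, power is a function of the entanglement spectrum.

**Theorem II.5.** *Suppose the circuit contains only the $k$ ballots. Let $S$ be a nonempty proper coalition, and let $\rho_T$ be the reduced state of $\mathcal J|0^k\rangle$ on its opponents. Then*

$$
v(S)=\frac1{\operatorname{Tr}\rho_T^{-1}},
$$

*where the right side is 0 if $\rho_T$ is singular.*

*Proof.* We have $E=|\psi\rangle\langle\psi|$ with $\psi=\mathcal J|1^k\rangle$. Up to a phase, $\psi=Y^{\otimes k}\mathcal J|0^k\rangle$. Hence its Schmidt decomposition

$$
\psi=\sum_j\sqrt{\lambda_j}\,|s_j\rangle|t_j\rangle
$$

involves the nonzero eigenvalues $\lambda_j$ of $\rho_T$. If $\rho_T$ is singular, the opponents submit a vector orthogonal to all the $t_j$, and $P=0$.

Otherwise the $t_j$ form a basis. Put $w=(\sum_j\lambda_j^{-1})^{-1}$. If $S$ resets its qubits to $\sigma=w\sum_j\lambda_j^{-1}|s_j\rangle\langle s_j|$, then

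$$
\operatorname{Tr}_S[(\sigma\otimes I)E]=w\sum_j|t_j\rangle\langle t_j|=wI_T .
$$

So $P=w$ against every reply. If $T$ resets its qubits to $w\sum_j\lambda_j^{-1}|t_j\rangle\langle t_j|$, the corresponding operator on $S$ is $w\sum_j|s_j\rangle\langle s_j|\le wI_S$. So $P\le w$ against every reply. ∎

**Corollary II.6.** *In the setting of Theorem II.5, the following hold.*

*(a) Every coalition with $|S|<k/2$ has power 0.*

*(b) Always $v(S)\le4^{-|T|}$. An entangler attaining equality for all $S$ with $k/2\le|S|<k$ exists if and only if $k\in\{2,3,5,6\}$.*

*(c) There is an absolute constant $\gamma>0$ such that, for all sufficiently large $k$, one entangler gives $v(S)\ge\gamma\,4^{-|T|}$ to every strict majority $S$.*

*(d) The entangler $\exp[i\theta Y^{\otimes k}]$ gives power $\frac14\sin^22\theta$ against one opponent and power 0 against two or more.*

*Proof.* Part (a) holds because $\operatorname{rank}\rho_T\le2^{|S|}$. In part (d), $\rho_T$ has eigenvalues $\cos^2\theta$ and $\sin^2\theta$, and all its other eigenvalues vanish.

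For (b), put $d=2^{|T|}$. Cauchy–Schwarz gives $\operatorname{Tr}\rho_T^{-1}\ge d^2$, with equality exactly when $\rho_T=I/d$. Simultaneous equality therefore means that every reduction of $\mathcal J|0^k\rangle$ to at most $k/2$ qubits is maximally mixed.

Such absolutely maximally entangled qubit states exist exactly for $k=2,3,5,6$, and in these cases they can be chosen as graph states. See [17], which completed the classification. A product of controlled-phase gates in the $Y$-basis is an entangler, and it prepares any given graph state in that basis.

For (c), give $\mathcal J$ independent uniform eigenvalues $\pm1$. The coefficient matrix of $\mathcal J|0^k\rangle$ across $S|T$ is $A/\sqrt{Md}$, where $A$ is an $M\times d$ matrix of independent signs and $M=2^{|S|}\ge2d$. Rudelson and Vershynin [18, Theorem 1.1] proved that, for absolute constants $C,c>0$ and every $\varepsilon>0$,

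$$
\Pr\!\big[s_{\min}(A)\le\varepsilon(\sqrt M-\sqrt{d-1})\big]\le(C\varepsilon)^{M-d+1}+e^{-cM}.
$$

Take $\varepsilon=1/(2C)$. Since $M\ge2^{k/2}$, the sum of these probabilities over all strict majorities tends to zero. So some entangler has $\lambda_{\min}(\rho_T)\ge\gamma/d$ for all of them, with $\gamma=\varepsilon^2(1-2^{-1/2})^2$. Then $\operatorname{Tr}\rho_T^{-1}\le d^2/\gamma$. ∎

### D. Coalitions under General Entanglers

With enough spare qubits, Lemma II.2 is the only obstruction apart from monotonicity.

**Theorem II.7.** *A function $v:2^N\to[0,1]$ is the power function of some consensus circuit if and only if*

1. *$v(\emptyset)=0$ and $v(N)=1$;*
2. *$v(S)\le v(S')$ whenever $S\subseteq S'$;*
3. *inequality (2) holds for every family of pairwise disjoint nonempty coalitions.*

*Every such function is realized with $2k+2$ qubits per player and no idle qubits.*

*Proof.* Conditions 1 and 3 were shown to be necessary in Sec. II A. Condition 2 holds because the additional members of $S'$ can do nothing.

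Conversely, let $v$ satisfy the three conditions. Give player $i$ a ballot, an *announcement* $L_i\subseteq N$ on $k$ qubits, and a *ticket* $r_i\in\mathbb F_2^{k+1}$ on $k+1$ qubits. Announcements and tickets are labels in the $Y$-basis. For $f\in\{0,1\}^k$, let $Y^f$ apply $Y$ to the ballots with $f_i=1$, and let $\bar f$ be the complementary string.

*Step 1: a distribution of reversals.* Given $L=(L_i)_{i\in N}$, call a nonempty coalition $S$ *formed* if $L_i=S$ for every $i\in S$. Formed coalitions are pairwise disjoint. For $f\ne0$, set

$$
p_L(f)=\max\{v(S): S\text{ is formed and }f\text{ vanishes on }S\},
$$

and put $p_L(0)=1-\sum_{f\ne0}p_L(f)$.

Inequality (2), with $x=\bar f$, shows that $p_L(0)$ is nonnegative and at least $v(S)$ for each formed $S$. Thus $p_L$ is a probability distribution, and

$$
p_L(f)\ge v(S)\quad\text{whenever $S$ is formed and $f$ vanishes on $S$}. \tag{5}
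$$

*Step 2: the entangler.* Every distribution on $K$ points is the average of $K$ distributions, each supported on at most two points [15]. To see this, scale the total mass to $K$. Remove the whole mass $m\le1$ of a lightest point, together with mass $1-m$ from a heaviest other point. What remains has mass $K-1$ on $K-1$ points, and we continue by induction.

Suppressing the dependence on $L$ on the right side, we can therefore write

$$
p_L=2^{-k}\sum_{j=1}^{2^k}\big(\cos^2\tau_j\,\delta_{f_j}+\sin^2\tau_j\,\delta_{g_j}\big).
$$

Identify the pairs $(j,\pm)$ with the elements of $\mathbb F_2^{k+1}$, and define the unitaries

$$
D_L(j,\pm)=Y^{f_j}\exp[\pm i\tau_jY^{f_j+g_j}]=\cos\tau_j\,Y^{f_j}\pm i\sin\tau_j\,Y^{g_j}.
$$

Our entangler is

$$
\mathcal J=\sum_{L,r}|L,r\rangle\langle L,r|\otimes D_L(r_1+\dots+r_k).
$$

It is diagonal in the $Y$-basis. Averaging over the signs gives

$$
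2^{-k-1}\sum_{j,\pm}D_L(j,\pm)\,\Pi\,D_L(j,\pm)^\dagger=\sum_fp_L(f)\,|\bar f\rangle\langle\bar f|.
$$

Suppose at least one player resets his ticket to the maximally mixed state. The sum of the tickets is then uniform and independent of the submitted announcements and ballots. By (1),

$$
P=\mathbb E\big[p_L(\bar x)\big]. \tag{6}
$$

Here $(L,x)$ has the distribution obtained by measuring the submitted state before $\mathcal J^\dagger$, with announcements in the $Y$-basis and ballots in the computational basis.

*Step 3: optimal strategies.* Let $S$ be nonempty and proper. Each member of $S$ resets his register to announcement $S$, ballot 1 and a maximally mixed ticket. Then $S$ is formed and $\bar x$ vanishes on $S$. By (5) and (6), $P\ge v(S)$ against every channel of $T$.

Alternatively, each member of $T$ resets her register to announcement $\emptyset$, ballot 0 and a maximally mixed ticket. Then every formed coalition lies in $S$, and $\bar x\ne0$. Monotonicity gives $p_L(\bar x)\le v(S)$, so $P\le v(S)$ against every channel of $S$.

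Hence the power of $S$ is exactly $v(S)$. ∎

For two players, the possible pairs $(v_A,v_B)$ fill the quadrilateral with vertices $(0,0)$, $(\frac12,0)$, $(\frac13,\frac13)$ and $(0,\frac12)$. For $k$ players, the largest power that all individuals can have at once is $1/(2^k-1)$.

For three players, suppose each individual has power $s$ and each pair has power $t$. This is possible exactly when $0\le s\le\min(t,\frac17)$ and $3s+2t\le1$.

### E. Efficiency of Barter

We now use a consensus circuit to settle the meetings of a Kiyotaki–Wright economy. We take the continuum of agents of [2, 3] in place of the three representatives of [1], and we take inventories to be classical.

There are $n\ge3$ goods and $n$ types of equal mass. Type $i$ consumes good $i$ with utility $u$ and then produces a good $\sigma(i)\ne i$. Each agent stores one good $g$, at cost $c_{ig}\in[0,\bar c]$ per period, and discounts by $\delta\in(0,1)$. We assume

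$$
u>\frac{\bar c}{1-\delta}. \tag{7}
$$

In every period the agents are paired at random. A fair coin assigns the two seats of a fixed two-player circuit. Each agent chooses a channel as a function of the seat and of both agents' types and goods.

Let $W_i(g)$ be the value to type $i$ of ending a period with $g\ne i$, and put $W_i(i)=u+W_i(\sigma(i))$. Then

$$
W_i(g)=-c_{ig}+\delta\,\mathbb E\big[P\,W_i(h)+(1-P)W_i(g)\big], \tag{8}
$$

where $h$ is the next partner's good.

A *steady-state equilibrium* consists of strategies and a stationary distribution $\mu(i,g)$ of types and goods. In every possible meeting, each agent's channel must maximize $P\,[W_i(h)-W_i(g)]$ given the partner's channel.

Each good meets one of its consumers with probability $1/n$. So consumption per head per period, $Q$, is at most $1/n$, with equality if all swaps take place. The *efficiency* $\eta=nQ$ is the average of $P$ over the occasions on which a good meets a consumer. The price of anarchy [19] is the reciprocal of the infimum of $\eta$ over all these economies and their equilibria.

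**Theorem II.8.** *Fix a two-player circuit and put $\bar v=(v_A+v_B)/2$. Every steady-state equilibrium of every economy satisfying (7) has $\eta\ge\bar v$. For each $n\ge3$, some such economy has an equilibrium with*

$$
\eta\le\frac n{n-2}\,\bar v .
$$

*Hence the price of anarchy is exactly $1/\bar v$.*

*Proof.* By (7), $W_i(i)\ge u-\bar c/(1-\delta)>0$. Let $W^*=\max_{g\ne i}W_i(g)$. If $W^*\ge W_i(i)$, then (8) gives $W^*\le\delta W^*$. This means $W^*\le0$, a contradiction.

An agent who is offered his consumption good therefore maximizes $P$. He obtains at least $v_A$ or $v_B$, according to his seat. Thus $\eta\ge\bar v$.

For the example, index types and goods by $\mathbb Z_n$ and let $\sigma(i)=i+1$. Define the *offset* of an agent of type $i$ with good $g$ as $g-i\in\{0,\dots,n-1\}$. Set

$$
c_{i,i+d}=d,\qquad u=2n,\qquad \delta=\frac1{4n}.
$$

Condition (7) holds. For any strategies and any $\mu$, the numbers $W_i(i+d)+d$ with $d\ge1$ lie in an interval of length less than $3n\delta/(1-\delta)<1$. So every agent strictly prefers a smaller offset, and offset 0 is best.

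A swap of different goods changes both offsets and preserves their sum modulo $n$. There are three cases, and we prescribe the strategies in each.

- **Both offsets fall.** Their sum falls by exactly $n$. Both agents apply $Y$ to their ballots, so $P=1$.
- **Both offsets rise.** Both agents do nothing, so $P=0$.
- **One offset falls and the other rises.** Their sum is unchanged. The agents play a saddle point in which the willing agent maximizes $P$. Thus $P$ is $v_A$ or $v_B$, according to that agent's seat.

All these choices are best responses. Swaps of identical goods have no effect. The induced map on distributions with $\sum_g\mu(i,g)=1/n$ is continuous, so Brouwer's theorem gives a stationary $\mu$. We have constructed an equilibrium.

Let $B$ be the number of swaps of the first kind per head per period. Each such swap lowers the total offset by $n$. Each act of consumption raises it by 1, since production changes offset 0 to offset 1. Stationarity therefore gives $Q=nB$.

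Swaps of the first kind account for at most $2B$ of the consumption. All other consumption occurs in the third case, with the consumer as the willing agent, and amounts to at most $\bar v/n$. Hence

$$
Q\le\frac{2Q}n+\frac{\bar v}n,
$$

which is the stated bound. Letting $n\to\infty$ completes the proof. ∎

**Corollary II.9.** *In these economies, the price of anarchy is infinite for $\mathcal J=I$ and equals $4/\sin^22\theta$ for the circuit of Theorem II.3(a). Its minimum is 4 over Clifford entanglers and 3 over all entanglers. If the circuit and the seats may depend on the types and goods in a meeting, the minimum is 2.*

*Proof.* All statements except the last follow from Theorem II.8, Theorem II.3, Proposition II.4 and (3).

For the last, use Theorem II.3(b) with $\theta=\pi/4$ and give a consumer the seat of power $1/2$. The first half of the preceding proof gives $\eta\ge1/2$. Conversely, (3) bounds $P$ by $1/2$ in the third case of the example, whichever circuits are used. Thus $\eta\le n/(2(n-2))$ there. ∎

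## III. CONCLUSION AND DISCUSSION

Sec. II B determined what the forced trade of [1] is worth against an optimal opponent. It also gave an entangler on the same qubits that raises the guarantee of both parties in a prescribed meeting from $1/4$ to the optimal $1/3$. Secs. II C and II D determined the power of coalitions, first with ballots alone and then with arbitrary registers. Sec. II E showed that forcing power governs the worst-case efficiency of barter in the continuum economy.

Theorem II.7 also bears on the criticism of van Enk and Pike [20]. The powers in that theorem can be reproduced by a classical clerk who receives the announcements, draws $f$ from $p_L$, and reverses those ballots without reading them. Once spare qubits are unrestricted, entanglers commuting with the classical strategies yield exactly the power functions that such clerks yield.

Several questions remain. We do not know whether a single twelve-qubit entangler gives both parties power $1/3$ in all nine meetings. Several of our optimal strategies use resets, and the optimal constants may differ if only mixtures of unitaries on the given registers are allowed. Finally, Corollary II.6(c) leaves open the best simultaneous power of the coalitions of size exactly $k/2$.
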